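\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\gid}{\gamma_{id}}

\title{A Necessary and Sufficient Condition for Consistent\\
Function Registration with Centered Log-Ratio Warpings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a signal from randomly warped, scaled and translated copies is a basic task in function registration. A recent algorithm of Ma and Wu averages the warpings in their Centered Log-Ratio (CLR) representation, and it was shown to be consistent under a continuity assumption on the signal. However, we find that only constant signals satisfy this assumption. To resolve this problem, we determine the exact condition for consistency. For every absolutely continuous signal without flat pieces, the estimator converges almost surely in the Fisher-Rao distance if and only if a one-sided exponential norm of the CLR-transformed inverse warping has a finite mean. In that case it also converges uniformly. Nonconstant signals with flat pieces are not identifiable. We then show that capping the CLR average gives consistency under any superlinear moment of the $\LL^2$ norm, whereas no estimator is consistent under the first moment alone. We finally obtain limit laws at the optimal rates, which are $n^{-1/2}$ in $\LL^1$ and, for smooth signals with nondegenerate peaks, $\sqrt{\log n/n}$ in the Fisher-Rao distance.
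\end{abstract}

\noindent\textbf{Keywords:} function registration $\cdot$ centered log-ratio $\cdot$ strong consistency $\cdot$ time warping functions

\section{Introduction}

Functional observations often share a common pattern but differ in the timing of its features. Registration removes these timing differences so that the pattern can be estimated. Timing is described by the set of warping functions
\[
\Gamma=\{\gamma:[0,1]\to[0,1]\mid \gamma \text{ absolutely continuous},\ \gamma(0)=0,\ \gamma(1)=1,\ \dot\gamma>0 \text{ a.e.}\}.
\]
Early methods fitted the warpings in a spline basis \citep{ramsay,gervini}. Nonparametric consistency results came later, and each relies on a rule for centering the warpings. \citet{kurtek} and \citet{srivastava} used the Karcher mean under the Fisher-Rao metric, and \citet{chakraborty} used the pointwise mean.

A more recent rule is based on the Centered Log-Ratio (CLR) transformation \citep{egozcue}, which makes the warpings with bounded log-derivative a linear space \citep{mazhouwu}. \citet{mawu} built a Bayesian framework on it. Their main theorem (their Proposition 1) states that the CLR-centered signal estimator is strongly consistent if the signal has a property called warping continuity. However, three problems remain: 1. As we will show, only constant signals have this property. 2. The law of large numbers in $\LL^2$ cannot replace it, because the inverse CLR transformation is discontinuous from the $\LL^2$ norm to the uniform norm. 3. The theorem gives no rate or limit distribution.

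To address these problems, we measure each warping by a one-sided exponential norm $\kappa$. Firstly, we prove that a finite mean of $\kappa$ is necessary and sufficient for strong consistency in the Fisher-Rao distance, and sufficient for uniform consistency. This holds for every absolutely continuous signal without flat pieces, and no other nonconstant signal is identifiable. Secondly, we show that the condition can fail for smooth second-order warping processes, and we repair the algorithm by capping the CLR average. The capped algorithm works in exactly those $\LL^2$ moment classes where some estimator works. Moreover, we derive limit laws and show that their rates cannot be improved.

The paper proceeds as follows. In Section \ref{sec:main}, we review the model and present the main result. Section \ref{sec:effects} examines the effects of the metric, the signal and the moments. Section \ref{sec:rates} gives the limit laws and a comparison with earlier work, and Section \ref{sec:disc} discusses open questions. All proofs are in the appendices.

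\section{Consistency of the registration}
\label{sec:main}
We first recall the representation and the algorithm. Throughout, $\|\cdot\|_p$ is the $\LL^p$ norm on $[0,1]$, $\|\cdot\|=\|\cdot\|_2$, $x^\pm=\max(\pm x,0)$ and $\gid(t)=t$. Integrals without limits are over $[0,1]$, and a bar denotes an average over $i=1,\dots,n$.

\subsection{Time warping and the observation model}
Let $\Gamma_1$ be the group of $\gamma\in\Gamma$ with $\log\dot\gamma\in\LL^\infty$, and let $H(0,1)=\{h\in\LL^\infty\mid\int h=0\}$. The CLR transformation $\psi_B:\Gamma_1\to H(0,1)$ and its inverse are
\[
\psi_B(\gamma)=\log\dot\gamma-\int\log\dot\gamma,
\qquad
\psi_B^{-1}(v)(t)=\frac{\int_0^t\exp(v)}{\int\exp(v)}.
\]
The second formula ignores additive constants, and we apply it to every bounded $v$. By the chain rule,
\begin{equation}
\psi_B(\tau\circ\gamma)=\psi_B(\tau)\circ\gamma-\int\psi_B(\tau)\circ\gamma+\psi_B(\gamma),\qquad \tau,\gamma\in\Gamma_1.
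\label{eq:comp}
\end{equation}
An absolutely continuous $f$ has Square-Root Velocity Function (SRVF) $q_f=\mathrm{sign}(\dot f)|\dot f|^{1/2}$, and the Fisher-Rao distance is $d_{FR}(f_1,f_2)=\|q_{f_1}-q_{f_2}\|$. The SRVF of $f\circ\gamma$ is $(q_f,\gamma)=(q_f\circ\gamma)\sqrt{\dot\gamma}$, and $q\mapsto(q,\gamma)$ is a linear isometry of $\LL^2$ \citep{srivastava}.

We observe
\[
f_i=c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n,
\]
where $g$ is absolutely continuous and the triples $(c_i,e_i,\gamma_i)\in(0,\infty)\times\mathbb R\times\Gamma_1$ are i.i.d. The entries of a triple may be dependent. Let $h_i=\psi_B(\gamma_i^{-1})$, taken to be jointly measurable in $t$ and the outcome. We always impose the constraints of \citet{mawu},
\begin{equation}
\E c_1=1,\qquad \E e_1=0,\qquad \E h_1(t)=0\ \text{ for a.e. } t.
\label{eq:con}
\end{equation}
The last one requires only $\E|h_1(t)|<\infty$ for a.e.\ $t$, so it includes the case of a zero mean in $\LL^2$.

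\medskip
\noindent\textbf{Estimation Algorithm} \citep{mawu}:
\begin{enumerate}
\item Choose a reference index $k\le n$.
\item For each $i$, let $\gamma_i^*$ minimize $\|q_{f_k}-(q_{f_i},\gamma)\|$ over $\gamma\in\Gamma$.
\item Set $\hat\gamma_0=\psi_B^{-1}\big(\frac1n\sum_{i=1}^n\psi_B(\gamma_i^*)\big)$.
\item Set $\gamma_i^{**}=\gamma_i^*\circ\hat\gamma_0^{-1}$.
\item Output $\hat g_n=\frac1n\sum_{i=1}^n f_i\circ\gamma_i^{**}$.
\end{enumerate}

\subsection{Mathematical theory on consistency}
Warping continuity asks for a constant $C_g$ such that $\|g\circ\gamma-g\|\le C_g\|\psi_B(\gamma\circ\tau)-\psi_B(\tau)\|$ for all $\gamma,\tau\in\Gamma_1$. The case $\tau=\gid$ is already too restrictive.

\begin{lemma}
\label{lem:const}
If $g$ is continuous and $\|g\circ\gamma-g\|\le C_g\|\psi_B(\gamma)\|$ for all $\gamma\in\Gamma_1$, then $g$ is constant.
\end{lemma}

For a constant signal, $\hat g_n=\bar c_ng+\bar e_n$ and consistency is the scalar strong law. We work with the following assumption instead. It allows $\dot g$ to be unbounded, or to vanish on a set of positive measure.

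\begin{assumption}
\label{as:flat}
The signal $g$ has no flat piece. That is, it is not constant on any interval of positive length.
\end{assumption}

The estimator then has a closed form. The computation is essentially that of \citet{mawu}, and we include it in Appendix \ref{app:lem} with the proof of Lemma \ref{lem:const}.

\begin{lemma}
\label{lem:form}
Under Assumption \ref{as:flat}, the unique minimizer in Step 2 is $\gamma_i^*=\gamma_i^{-1}\circ\gamma_k$. With $\theta_n=\psi_B^{-1}(\bar h_n)$,
\begin{equation}
(\gamma_i^{**})^{-1}=\theta_n\circ\gamma_i,\qquad \hat g_n=\bar c_n\,(g\circ\theta_n^{-1})+\bar e_n.
\label{eq:form}
\end{equation}
\end{lemma}

Consistency therefore depends on $\exp(\bar h_n)$, which can be dominated by a spike too narrow to affect $\|\bar h_n\|$. To measure such spikes, we define for bounded $v$
\[
\kappa(v)=\inf\Big\{a>0\ \Big|\ \log\int\exp(v/a)\le1\Big\}.
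\]
This is a one-sided version of the exponential Orlicz norm, whose use for log-densities goes back to \citet{pistone}. It satisfies $0\le\kappa(v)\le\|v^+\|_\infty$. Our main result is the following proposition, which is proved in Appendix \ref{app:main}.

\begin{proposition}
\label{prop:main}
Let $g$ satisfy Assumption \ref{as:flat}.
\begin{enumerate}
\item[(a)] If $\E\kappa(h_1)<\infty$, then almost surely
\[
\|\hat g_n-g\|_\infty\to0,\qquad d_{FR}(\hat g_n,g)\to0,\qquad
\max_{i\le n}d_{FR}\big((\gamma_i^{**})^{-1},\gamma_i\big)\to0 .
\]
\item[(b)] If $\E\kappa(h_1)=\infty$, then almost surely there is a subsequence along which $d_{FR}(\hat g_n,g)\to\sqrt2\,\|q_g\|>0$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Remark 1:} The condition holds whenever $\E\|h_1^+\|_\infty<\infty$. By Fernique's theorem, this includes every centered Gaussian process with paths in $H(0,1)$. It also includes finite expansions in a basis of $H(0,1)$ with centered, integrable coefficients. Both types of process are used as priors by \citet{mawu}.

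\medskip
\noindent\textbf{Remark 2:} Part (b) is the harder direction. The usual converse of the strong law bounds the norm of one term by the norms of two consecutive sums. This fails for $\kappa$, which does not control negative values, so a spike of $h_n$ might be cancelled by $h_1+\dots+h_{n-1}$. We use a random walk inequality to show that such cancellation cannot hide all the spikes.

\section{Effects of the assumptions}
\label{sec:effects}
We now ask whether a weaker metric, a larger class of signals or a different estimator would change the conclusion.

\subsection{Effect of the metric}
If the paths of $h_1$ have a bounded number of peaks and a bounded absolute mean, the same condition is necessary even in $\LL^1$. The proof, given in Appendix \ref{app:metric}, shows that the estimate is otherwise nearly flat on a long interval infinitely often.

\begin{proposition}
\label{prop:metric}
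Let $g$ satisfy Assumption \ref{as:flat}. Suppose that 1) $\E|h_1(t)|$ is bounded in $t$, and 2) for some integer $J$, almost surely every set $\{t\mid h_1(t)>x\}$ is a union of at most $J$ intervals. If $\E\kappa(h_1)=\infty$, then $\limsup_n\|\hat g_n-g\|_1>0$ almost surely. Hence, for each $1\le p\le\infty$,
\[
\|\hat g_n-g\|_p\to0\ \ (a.s.)\quad\Longleftrightarrow\quad\E\kappa(h_1)<\infty .
\]
\end{proposition}

\textbf{Example 1:} Let $b\not\equiv0$ be a smooth function on $\mathbb R$ with compact support in $(0,1)$, finitely many monotone pieces and $\int b=0$. Let $U$ be uniform on $[0,1]$, and let $\xi\ge1$ be independent of $U$ with $\PP(\xi>x)=x^{-1/2}$. Set
\[
h_1(t)=\xi\, b\big(\xi^2\,((t-U)\bmod1)\big).
\]
The paths are smooth, $\E h_1(t)=0$ and $\E h_1(t)^2=\|b\|^2$. Every path has norm $\|b\|$, which can be arbitrarily small. Choose $\beta\in(0,1)$ such that $\{b>\beta\}$ has measure at least $\beta$. Then $\int\exp(h_1/a)\ge\beta\xi^{-2}\exp(\beta\xi/a)$, so
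\[
\kappa(h_1)\ge\frac{\beta\xi}{1+\log(\xi^2/\beta)}
\]
has an infinite mean. By Proposition \ref{prop:metric}, $\hat g_n$ almost surely fails to converge to $g$ in $\LL^1$, for every $g$ satisfying Assumption \ref{as:flat}. Thus warping continuity cannot simply be deleted from the theorem of \citet{mawu}.

\medskip
\noindent\textbf{Remark 3:} Take any random $h\in H(0,1)$ with $\E\|h\|_1<\infty$ and $\E\kappa(h)=\infty$. Rearrange each path in decreasing order, and shift it cyclically by an independent uniform variable. Each path keeps the distribution of its values, and the new process is centered and satisfies conditions 1) and 2) with $J=2$. Among integrable processes, therefore, no weaker condition on the distribution of values can guarantee strong consistency in any $\LL^p$.

\subsection{Effect of flat pieces}
Assumption \ref{as:flat} cannot be removed for any estimator. The proof is given in Appendix \ref{app:flat}.

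\begin{proposition}
\label{prop:flat}
Let $g$ be nonconstant with a flat piece, and let $\E\|h_1\|_1<\infty$. Then there is a second model satisfying Eqn.~\eqref{eq:con}, with a signal $g^\dagger\neq g$, whose observations have the same distribution. If $\|h_1\|_\infty$ is bounded by a constant in the first model, the same is true in the second.
\end{proposition}

\subsection{Effect of the moments: a capped estimator}
The failure in Example 1 can be repaired. Given numbers $M_n\to\infty$, we take $k=1$ and replace Step 3 by
\[
\hat\gamma_0=\psi_B^{-1}\Big(\min\Big\{\frac1n\sum_{i=1}^n\psi_B(\gamma_i^*),\ M_n\Big\}\Big).
\]
We denote the output by $\check g_n$, and call $M_n=\frac12\log\log n$ $(n\ge3)$ the default cap. For a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, let $\mathcal M_\Phi$ be the class of models satisfying Eqn.~\eqref{eq:con}, Assumption \ref{as:flat} and $\E\Phi(\|h_1\|)<\infty$. The next result is proved in Appendix \ref{app:cap}.

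\begin{proposition}
\label{prop:cap}
A consistent estimator over $\mathcal M_\Phi$ exists if and only if $\Phi(x)/x\to\infty$. More precisely:
\begin{enumerate}
\item[(a)] If $\Phi(x)/x\to\infty$, there is a cap depending only on $\Phi$ for which the capped algorithm satisfies all conclusions of Proposition \ref{prop:main}(a) throughout $\mathcal M_\Phi$. The default cap suffices for $\Phi(x)=x\log(1+x)$. Every cap $M_n\to\infty$ suffices under the hypotheses of Proposition \ref{prop:main}(a).
\item[(b)] If $\Phi(x)/x$ is bounded, no sequence of estimators $T_n(f_1,\dots,f_n)$ satisfies $\|T_n-g\|_1\to0$ in probability for every model in $\mathcal M_\Phi$.
\end{enumerate}
\end{proposition}

A similar gap between first and higher moments was found by \citet{dembo} for tests about a mean. The proof of (b) moves a mean by adding rare, large atoms, an idea due to \citet{bahadur}.

\section{Rates of convergence}
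\label{sec:rates}
\subsection{Limit laws}
Suppose that $c_1$, $e_1$ and $\|h_1\|$ have finite second moments. Let $(\zeta_c,\zeta_e,\zeta_h)$ be the centered Gaussian element of $\mathbb R^2\times\LL^2$ with the covariance of $(c_1,e_1,h_1)$, and let $W(t)=\int_0^t\zeta_h$. The following proposition is proved in Appendix \ref{app:rate}.

\begin{proposition}
\label{prop:rate}
Assume these moments and Assumption \ref{as:flat}, and use the default cap.
\begin{enumerate}
\item[(a)] We have
\[
\sqrt n\,(\check g_n-g)\ \Rightarrow\ \zeta_c\,g+\zeta_e-\dot g\,W
\]
in $\LL^1$. The convergence holds in $\LL^p$ if $\dot g\in\LL^p$ with $p<\infty$, and in $C[0,1]$ if $g\in C^1$. The same is true for $\hat g_n$ if $\E\kappa(h_1)<\infty$.
\item[(b)] Let $g\in C^2$, and suppose the zeros of $\dot g$ are $t_1,\dots,t_r\in(0,1)$, with $r\ge1$ and $\ddot g(t_j)\ne0$. Then
\[
\frac n{\log n}\,d_{FR}(\check g_n,g)^2\ \Rightarrow\ \frac14\sum_{j=1}^r|\ddot g(t_j)|\,W(t_j)^2 .
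\]
The same is true for $\hat g_n$ if $\E\|h_1^+\|_\infty<\infty$.
\item[(c)] There is $\delta>0$ such that, for every large $n$, there are two models with the following properties. One has signal $g$, and both have Gaussian $h_1$ with $\E\|h_1\|_\infty^2\le1$. Under at least one of them, any given estimator has $\LL^1$ error at least $\delta/\sqrt n$ with probability at least $1/4$. For $g$ as in (b), this also holds for the $d_{FR}$ error with $\delta\sqrt{\log n/n}$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Remark 4:} By (b), the leading Fisher-Rao error comes entirely from the timing of the peaks and valleys, where $q_g$ has square-root singularities. A logarithm of the same kind appears at H\"older exponent $1/2$ in shift estimation \citep{arias}.

\subsection{Comparison with previous results}
\noindent\textbf{With log-derivative methods:}
\begin{enumerate}
\item Proposition \ref{prop:main} concerns the model and the algorithm of \citet{mawu}. It extends consistency from constant signals to all identifiable signals, in stronger metrics and under an exact condition on the warpings.
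\item If $g\in\Gamma_1$, $c_i=1$ and $e_i=0$, then $\hat g_n$ is the distribution function of the log quantile density mean of \citet{petersen}. Their theory assumes one deterministic bound on the densities, their reciprocals and their derivatives. For fully observed densities, Proposition \ref{prop:main} gives the exact condition for strong consistency of this mean in the Hellinger distance.
\item \citet{wu} proves consistency of a penalized alignment of two functions, with the CLR-transformed warping in a second-order Sobolev space. That result does not concern a growing sample of functions.
\end{enumerate}

\noindent\textbf{With other centering rules:} These rules define different target signals, so the following results are not special cases of ours.
\begin{enumerate}
\item \citet{kurtek} and \citet{srivastava} give sufficient conditions for consistency under Karcher mean centering. \citet{chabassier} show that a population version of that mean is well posed under assumptions that include a compact, uniformly bi-Lipschitz family of warpings.
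\item \citet{chakraborty} obtain strong consistency and weak convergence for $C^1$ warpings and $C^1$ signals whose derivative has at most countably many zeros. Propositions \ref{prop:main} and \ref{prop:rate}(a) need neither restriction. On the other hand, their work also covers discrete and noisy observations.
\end{enumerate}

\section{Discussion}
\label{sec:disc}
We have found the exact condition under which CLR-centered registration is strongly consistent in the Fisher-Rao distance. We have also determined the signals and the $\LL^2$ moment classes for which any method can be consistent. Capping the CLR average reaches all of these cases, and it attains the optimal rates under second moments.

Two questions remain open. Firstly, in the $\LL^p$ norms we have proved necessity only under the additional conditions of Proposition \ref{prop:metric}, and we do not have an exact criterion for rapidly oscillating warpings. Secondly, like the theorem of \citet{mawu}, our results assume fully observed functions and exact minimization in Step 2. An extension to noisy observations on a grid would be useful in practice.

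\appendix

\section{Proofs of Lemmas \ref{lem:const} and \ref{lem:form}}
\label{app:lem}
\textbf{Proof of Lemma \ref{lem:const}:} For $j\ge1$, let $s_j(t)=j\exp(-j^6t)$, $u_j=s_j-\int s_j$ and $\sigma_j=\psi_B^{-1}(u_j)$. We have $\|u_j\|\le\|s_j\|\le j^{-2}$. Also, $\int\exp(s_j)\ge j^{-6}\exp(j/3)\to\infty$, whereas $\int_t^1\exp(s_j)\to1-t$ for $t>0$. Thus
\begin{equation}
\|u_j\|\le j^{-2},\qquad \sigma_j(t)\to1\ \ (t>0),\qquad \sigma_j^{-1}(t)\to0\ \ (t<1).
\label{eq:spike}
\end{equation}
Taking $\gamma=\sigma_j$ in the hypothesis and using bounded convergence, we get $\|g(1)-g\|=0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:form}:} The objective in Step 2 is $\|\sqrt{c_k}(q_g,\gamma_k)-\sqrt{c_i}(q_g,\gamma_i\circ\gamma)\|$. Both $(q_g,\gamma_k)$ and $(q_g,\gamma_i\circ\gamma)$ have norm $\|q_g\|>0$, and they coincide for $\gamma=\gamma_i^{-1}\circ\gamma_k$. By the Cauchy-Schwarz inequality, the minimizers are exactly the $\gamma$ for which they coincide.

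As in \citet{chakraborty}, consider the local variation $V(t)=\int_0^t|\dot g|$. For a minimizer $\gamma$, squaring and integrating over $[0,t]$ gives $V\circ\gamma_i\circ\gamma=V\circ\gamma_k$. Assumption \ref{as:flat} makes $V$ strictly increasing, so the minimizer is unique. Eqn.~\eqref{eq:comp} now gives
\begin{equation}
\frac1n\sum_{i=1}^n\psi_B(\gamma_i^*)=\bar h_n\circ\gamma_k-\int\bar h_n\circ\gamma_k+\psi_B(\gamma_k)=\psi_B(\theta_n\circ\gamma_k).
\label{eq:avg}
\end{equation}
Hence $\hat\gamma_0=\theta_n\circ\gamma_k$, and Eqn.~\eqref{eq:form} follows. \hfill$\square$

\section{Proof of Proposition \ref{prop:main}}
\label{app:main}
\textbf{Preliminaries.} Write $F(v)=\log\int\exp(v)$. Let $w$ range over the bounded probability densities on $[0,1]$, and let $D(w)=\int w\log w\ge0$. For bounded $v$, the Gibbs variational formula states that
\begin{equation}
\int vw-D(w)\le F(v),\quad\text{with equality for } w=\exp(v-F(v)).
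\label{eq:gibbs}
\end{equation}
For $L\ge1$, let $\kappa_L(v)=\inf\{a>0\mid F(v/a)\le L\}$, so that $\kappa_1=\kappa$. By Eqn.~\eqref{eq:gibbs},
\begin{equation}
\kappa_L(v)=\sup_w\frac{(\int vw)^+}{L+D(w)},
\qquad F(v/a)\le L\iff\kappa_L(v)\le a\quad(a>0).
\label{eq:dual}
\end{equation}
Thus $\kappa_L$ is monotone, subadditive and positively homogeneous. It is lower semicontinuous for the $\LL^2$ norm, hence measurable. The same formulas give
\begin{equation}
\kappa(v)/L\le\kappa_L(v)\le\|v^+\|_\infty/L,\qquad \kappa(v)\le\max\{1,F(v)\}.
\label{eq:bounds}
\end{equation}

We will also use the second moment bound of \citet{chung}. Let $A_n$ be finitely many independent events with $s=\sum_n\PP(A_n)>0$, and let $B_n\subset A_n$ satisfy $\PP(B_n)\ge\PP(A_n)/2$. The variable $\sum_n1_{B_n}$ has mean at least $s/2$ and second moment at most $s+s^2$. By the Cauchy-Schwarz inequality,
\begin{equation}
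\PP\Big(\bigcup_nB_n\Big)\ge\frac{s}{4(1+s)}.
\label{eq:ce}
\end{equation}

\begin{lemma}
\label{lem:det}
Let $v_n\in\LL^\infty$, $\theta_n=\psi_B^{-1}(v_n)$ and $g_n=\bar c_n(g\circ\theta_n^{-1})+\bar e_n$, where $\bar c_n\to1$ and $\bar e_n\to0$.
\begin{enumerate}
\item[(i)] If $\|\exp(v_n)-1\|_1\to0$, then $\|g_n-g\|_\infty$, $d_{FR}(g_n,g)$ and $\sup_{\gamma\in\Gamma_1}d_{FR}(\theta_n\circ\gamma,\gamma)$ tend to $0$.
\item[(ii)] If $v_n\to0$ a.e.\ and $F(v_n)\to\infty$, then $d_{FR}(g_n,g)\to\sqrt2\|q_g\|$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} By isometry,
\begin{equation}
d_{FR}(g_n,g)=\|\sqrt{\bar c_n}\,q_g-(q_g,\theta_n)\|,\qquad d_{FR}(\theta_n\circ\gamma,\gamma)=\|\dot\theta_n^{1/2}-1\|.
\label{eq:iso}
\end{equation}
(i) Since $\int\exp(v_n)\to1$, we have $\|\dot\theta_n-1\|_1\to0$. This quantity bounds both $\|\dot\theta_n^{1/2}-1\|^2$ and $\|\theta_n-\gid\|_\infty=\|\theta_n^{-1}-\gid\|_\infty$, which proves the first and third claims. It also shows that $(q,\theta_n)\to q$ in $\LL^2$ for continuous $q$. By density and isometry this extends to $q_g$, which proves the second claim.

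(ii) The functions $\dot\theta_n^{1/2}=\exp((v_n-F(v_n))/2)$ have unit $\LL^2$ norm and tend to $0$ a.e., so they tend to $0$ in $\LL^1$. For bounded $q$, it follows that $|\langle q,(q,\theta_n)\rangle|\le\|q\|_\infty^2\int\dot\theta_n^{1/2}\to0$. By density and isometry, $\langle q_g,(q_g,\theta_n)\rangle\to0$. Expanding the square in Eqn.~\eqref{eq:iso} gives the claim. \hfill$\square$

\medskip
The next lemma rests on the classical time reversal of a random walk \citep[Chapter XII]{feller}.

\begin{lemma}
\label{lem:walk}
Let $Y_i$ be i.i.d.\ real variables with mean $0$, let $K>0$, and let $p=\PP(\bar Y_n\le K\text{ for all }n)$. Then $p\,\E Y_1^-\le K$.
\end{lemma}
\textbf{Proof:} Let $S_n=\sum_{i\le n}(K-Y_i)$ and $S_n^*=\max_{0\le j\le n}S_j$, with $S_0=0$. Reversing the first $n$ steps gives
\[
\PP(S_n=S_n^*)=\PP(S_j\ge0\text{ for all }j\le n)\ge p.
\]
The event $\{S_n=S_n^*\}$ is independent of $Y_{n+1}$, and on it $S_{n+1}^*-S_n^*=(K-Y_{n+1})^+\ge Y_{n+1}^-$. Hence $\E S_n^*\ge np\,\E Y_1^-$. By the strong law, $S_n^*/n\to K$ almost surely. Moreover, $S_n^*/n$ is dominated by the uniformly integrable sequence $\frac1n\sum_{i\le n}|K-Y_i|$. Therefore $\E S_n^*/n\to K$. \hfill$\square$

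\medskip
By the scalar strong law and Fubini's theorem, almost surely $\bar c_n\to1$, $\bar e_n\to0$ and $\bar h_n\to0$ a.e. We use this in all remaining proofs.

\medskip
\noindent\textbf{Proof of (a):} For $K\ge0$ we have $\kappa(h_1-K)\le\kappa(h_1)$, and the left side vanishes once $K\ge\|h_1\|_\infty$. By dominated convergence, we can fix $K$ with $\E\kappa(h_1-K)<1/4$. By subadditivity and the strong law, almost surely $\kappa(\bar h_n-K)\le1/4$ for all large $n$. By Eqn.~\eqref{eq:dual}, this means
\begin{equation}
F(4\bar h_n)\le1+4K\quad\text{for all large }n.
\label{eq:L4}
\end{equation}
So $\exp(\bar h_n)$ is bounded in $\LL^4$ and tends to $1$ a.e. It therefore tends to $1$ in $\LL^1$, and Lemmas \ref{lem:form} and \ref{lem:det}(i) apply.

\medskip
\noindent\textbf{Proof of (b):} By Eqn.~\eqref{eq:bounds} and Lemma \ref{lem:det}(ii), it suffices to show that $R=\limsup_n\kappa(\bar h_n)$ is almost surely infinite. Finite permutations of the sample leave $R$ unchanged, so $R$ is almost surely constant by the Hewitt-Savage zero-one law. Suppose that $R<\infty$. Then $\sup_n\kappa(\bar h_n)$ is almost surely finite, and we can choose $K>R$ with $\PP(\sup_n\kappa(\bar h_n)\le K)\ge1/2$.

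Let $\phi_w(v)=\int vw/(1+D(w))$. This functional is linear, and $\phi_w\le\kappa$. We claim that
\begin{equation}
\E\,\phi_w(h_1)^-\le2K\quad\text{for every bounded density }w.
\label{eq:neg}
\end{equation}
Let $m(t)=\E|h_1(t)|$. If $\int mw<\infty$, then $Y_i=\phi_w(h_i)$ has mean $0$ by Fubini's theorem, and $\bar Y_n\le\kappa(\bar h_n)$. Lemma \ref{lem:walk} applies with $p\ge1/2$ and gives the claim. For general $w$, the densities proportional to $w1_{\{m\le j\}}$ converge boundedly a.e.\ to $w$ as $j\to\infty$. Their functionals at $h_1$ converge to $\phi_w(h_1)$, and Fatou's lemma gives Eqn.~\eqref{eq:neg}.

The events $A_n=\{\kappa(h_n)>5Kn\}$ are independent, and $\sum_n\PP(A_n)=\infty$ because $\E\kappa(h_1)=\infty$. Let $w_n$ be the density proportional to $\exp(h_n/(5Kn))$. On $A_n$ we have $F(h_n/(5Kn))>1$, so the equality case of Eqn.~\eqref{eq:gibbs} gives $\phi_{w_n}(h_n)>5Kn$. Define
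\[
B_n=A_n\cap\Big\{\sum_{i<n}\phi_{w_n}(h_i)\ge-4Kn\Big\}.
\]
Both $A_n$ and $w_n$ depend only on $h_n$. Given $h_n$, Eqn.~\eqref{eq:neg} and Markov's inequality show that the second event has probability at least $1/2$. Hence $\PP(B_n)\ge\PP(A_n)/2$.

Applying Eqn.~\eqref{eq:ce} to $n_0\le n\le N$ and letting $N\to\infty$, we get $\PP(\bigcup_{n\ge n_0}B_n)\ge1/4$ for every $n_0$. Thus infinitely many $B_n$ occur with probability at least $1/4$. On $B_n$, however, $\kappa(\bar h_n)\ge\phi_{w_n}(\bar h_n)>K$. This contradicts $R<K$. \hfill$\square$

\section{Proof of Proposition \ref{prop:metric}}
\label{app:metric}
\textbf{Proof:} Assume $\E\kappa(h_1)=\infty$, and choose $K>0$ with $\E|h_1(t)|\le K$. We first show that almost surely infinitely many of the events
\[
G_n=\Big\{\int_{\{h_n>n\}}\dot\theta_n\ge\frac12\Big\}
\]
occur. Fix $n_0\ge1$, and let $Y_i=\kappa_L(h_i)$. By Eqn.~\eqref{eq:bounds}, $\E Y_1=\infty$ for every $L$, while $Y_1\to0$ as $L\to\infty$. We can therefore fix $L\ge2K+1$ such that
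\[
\E\min(Y_1,3)\le\tfrac1{16},\qquad n_0\,\PP(Y_1>3)\le\tfrac1{48}.
\]
Let $A_n=\{Y_n>3n\}$, and let $N$ be the least integer with $\sum_{n_0<n\le N}\PP(A_n)\ge1/48$. Each term is at most $1/48$, so $\sum_{n\le N}\PP(A_n)\le1/16$. For $n\le N$, this gives
\[
\E\min(Y_1,3n)\le\E\min(Y_1,3)+3\sum_{j<n}\PP(A_j)\le\tfrac14 .
\]
Truncating the $Y_i$ at $3n$ does not change the event $\{\sum_{i<n}Y_i>n\}$. By Markov's inequality, its probability is at most $1/4$.

Let $r_n=\frac1n\sum_{i<n}h_i$, and let $w_n$ be the density proportional to $\exp(h_n/(3n))$. Given $h_n$, the mean of $|\int r_nw_n|$ is at most $K$. Hence, for $n\le N$, the event
\[
B_n=A_n\cap\Big\{\sum_{i<n}Y_i\le n\Big\}\cap\Big\{\int r_nw_n\ge-4K\Big\}
\]
satisfies $\PP(B_n)\ge\PP(A_n)/2$. On $B_n$ we have $\kappa_L(r_n)\le1$, so $F(r_n)\le L$. We also have $F(h_n/(3n))>L$, so Eqn.~\eqref{eq:gibbs} gives
\[
F(\bar h_n)\ge\int\bar h_nw_n-D(w_n)\ge3\big(L+D(w_n)\big)-4K-D(w_n)\ge L+2 .
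\]
It follows that $\int_{\{h_n\le n\}}\dot\theta_n\le\exp(1+F(r_n)-F(\bar h_n))<1/2$. Thus $B_n\subset G_n$, and Eqn.~\eqref{eq:ce} gives $\PP(\bigcup_{n>n_0}G_n)\ge1/196$. As $n_0$ is arbitrary, infinitely many $G_n$ occur with positive probability. This event is invariant under finite permutations of the sample, so it has probability one.

Next, $h_n/n=\bar h_n-\frac{n-1}n\bar h_{n-1}\to0$ a.e., so the measure of $\{h_n>n\}$ tends to $0$. On $G_n$, one of its at most $J$ intervals, say $I_n$, has an image $\theta_n(I_n)$ of length at least $1/(2J)$. Along a subsequence, $I_n$ shrinks to a point $t_0$ and $\theta_n(I_n)$ contains a fixed interval $I$ of positive length. By Eqn.~\eqref{eq:form}, $\hat g_n\to g(t_0)$ uniformly on $I$ along this subsequence. Assumption \ref{as:flat} then yields
\[
\limsup_n\|\hat g_n-g\|_1\ge\int_I|g-g(t_0)|>0.
\]
Together with Proposition \ref{prop:main}(a), this proves the equivalence. \hfill$\square$

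\section{Proof of Proposition \ref{prop:flat}}
\label{app:flat}
\textbf{Recentering.} We use the following form of Lemma 1 of \citet{mawu}, here and in the next two appendices. Let $X\in H(0,1)$ be random with $\E\|X\|_1<\infty$ and $\E X=u\in H(0,1)$. Put $\tau=\psi_B^{-1}(X)$, $\sigma=\psi_B^{-1}(u)$ and $\gamma^\dagger=\sigma\circ\tau^{-1}$. By the chain rule,
\begin{equation}
g\circ\tau^{-1}=(g\circ\sigma^{-1})\circ\gamma^\dagger,\qquad
\psi_B\big((\gamma^\dagger)^{-1}\big)=(X-u)\circ\sigma^{-1}-\int(X-u)\circ\sigma^{-1}.
\label{eq:rec}
\end{equation}
The last expression has mean $0$. So $g\circ\tau^{-1}$ is a warped copy of the signal $g\circ\sigma^{-1}$, and the warping is centered as in Eqn.~\eqref{eq:con}.

\medskip
\noindent\textbf{Proof:} Let $g$ be constant on an interval $I$, and let $\rho_0\ne\gid$ be a smooth element of $\Gamma_1$ that equals the identity outside $I$. Let $\rho$ be $\rho_0$ or $\gid$ with probability $1/2$ each, independently of $(c_1,e_1,\gamma_1)$. Take $\tau=\gamma_1^{-1}\circ\rho$. Since $g\circ\rho^{-1}=g$, we have $f_1=c_1(g\circ\tau^{-1})+e_1$.

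By Eqn.~\eqref{eq:comp}, $X=\psi_B(\tau)$ satisfies $\E\|X\|_1<\infty$ and $\E X=\psi_B(\rho_0)/2$. Eqn.~\eqref{eq:rec} gives a second model with signal $g^\dagger=g\circ\sigma^{-1}$, where $\dot\sigma=\sqrt{\dot\rho_0}/Z$ and $Z=\int\sqrt{\dot\rho_0}<1$. As $q_g=0$ a.e.\ on $I$,
\[
\|q_{g^\dagger}\|_1=\int|q_g|\sqrt{\dot\sigma}=Z^{-1/2}\|q_g\|_1>\|q_g\|_1 .
\]
Hence $g^\dagger\neq g$. The claim on boundedness follows from Eqns.~\eqref{eq:comp} and \eqref{eq:rec}. \hfill$\square$

\section{Proof of Proposition \ref{prop:cap}}
\label{app:cap}
By convexity, $\Phi(x)/x$ is nondecreasing, so the two cases are exhaustive.

\medskip
\noindent\textbf{Proof of (a):} Let $\alpha_n=\int\bar h_n\circ\gamma_1$ and
\[
v_n=\min\{\bar h_n,\ M_n+\alpha_n-\psi_B(\gamma_1)\circ\gamma_1^{-1}\}.
\]
By Eqn.~\eqref{eq:avg}, the capped average is $v_n\circ\gamma_1-\alpha_n+\psi_B(\gamma_1)$. Thus $\hat\gamma_0=\psi_B^{-1}(v_n)\circ\gamma_1$, and Eqn.~\eqref{eq:form} holds for the capped algorithm with $\theta_n=\psi_B^{-1}(v_n)$. By Lemma \ref{lem:det}(i), it suffices to show that $\|\exp(v_n)-1\|_1\to0$.

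Note that $|\alpha_n|\le\|1/\dot\gamma_1\|_\infty\|\bar h_n\|_1$. Whenever $\|\bar h_n\|_1\to0$, the second entry of the minimum is therefore within a finite random constant $C$ of $M_n$. Then, for all large $n$,
\begin{equation}
v_n=\bar h_n\ \text{ on }\{\bar h_n\le1\},\qquad
1\le v_n\le\min\{\bar h_n,M_n+C\}\ \text{ elsewhere}.
\label{eq:cap}
\end{equation}

First let $\E\kappa(h_1)<\infty$. Appendix \ref{app:main} gives $\|\bar h_n\|_1=2\int\bar h_n^+\le2\|\exp(\bar h_n)-1\|_1\to0$. By Eqn.~\eqref{eq:cap}, $|\exp(v_n)-1|\le|\exp(\bar h_n)-1|$ for large $n$, as required.

Now let $\E\Phi(\|h_1\|)<\infty$ with $\Phi(x)/x\to\infty$, so that $h_1$ has mean $0$ in $\LL^2$. Put $a_n=n^{1/8}$, and let $Z_{ni}$ be $h_i1_{\{\|h_i\|\le a_n\}}$ minus its mean. In the expansion of $\E\|\sum_{i\le n}Z_{ni}\|^4$, every term with an unrepeated index vanishes. This expectation is thus at most $3n^2(2a_n)^4$, and
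\[
\PP\Big(\Big\|\frac1n\sum_{i\le n}Z_{ni}\Big\|>n^{-1/16}\Big)\le48\,n^{-5/4}.
\]
Since $x\le\Phi(x)a_n/\Phi(a_n)$ for $x>a_n$, we also have
\[
\Big\|\bar h_n-\frac1n\sum_{i\le n}Z_{ni}\Big\|\le\frac{a_n}{\Phi(a_n)}\Big(\frac1n\sum_{i\le n}\Phi(\|h_i\|)+\E\Phi(\|h_1\|)\Big).
\]
The Borel-Cantelli lemma and the strong law give, almost surely,
\begin{equation}
\|\bar h_n\|=O(\epsilon_n),\qquad\epsilon_n=n^{-1/16}+a_n/\Phi(a_n)\to0.
\label{eq:eps}
\end{equation}
By Eqn.~\eqref{eq:cap}, $\|\exp(v_n)-1\|_1\le\exp(M_n+C)\|\bar h_n\|$ for large $n$. This tends to $0$ for $M_n=\frac12\log(1/\epsilon_n)$. If $\Phi(x)=x\log(1+x)$, then $\epsilon_n=O(1/\log n)$, so it also tends to $0$ for the default cap.

\medskip
\noindent\textbf{Proof of (b):} Suppose that $T_n$ is consistent on $\mathcal M_\Phi$. Take $u_j,\sigma_j$ from Eqn.~\eqref{eq:spike}, and let $u_0=0$. We will choose positive numbers $p_j$ with $p_1=1/4$ and $p_{j+1}\le p_j/2$.

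For $1\le l\le\infty$, define the model $P_l$ as follows. Let $X=(u_j-u_{j-1})/p_j$ with probability $p_j$ for each integer $1\le j\le l$, and $X=0$ otherwise. The observations are i.i.d.\ copies of $\tau^{-1}$, where $\tau=\psi_B^{-1}(X)$. We have $\E\|X\|\le2\sum_jj^{-2}<\infty$. The mean of $X$ is $u_l$ for finite $l$, and $0$ for $l=\infty$. By Eqn.~\eqref{eq:rec} with $g=\gid$, all these models belong to $\mathcal M_\Phi$. Their signals are $\sigma_l^{-1}$ and $\gid$, respectively.

The model $P_l$ depends only on $p_1,\dots,p_l$. Once these are chosen, consistency provides $n_l\ge l$ such that the event $E_l=\{\|T_{n_l}-\sigma_l^{-1}\|_1\le1/l\}$ has $P_l(E_l)\ge3/4$. We then set $p_{l+1}=\min\{p_l/2,1/(8n_l)\}$.

The laws of $n_l$ observations under $P_l$ and $P_\infty$ differ in total variation by at most $n_l\sum_{j>l}p_j\le1/4$. Hence $P_\infty(E_l)\ge1/2$ for all $l$. But $\|\sigma_l^{-1}-\gid\|_1\to1/2$ by Eqn.~\eqref{eq:spike}, which contradicts consistency under $P_\infty$. \hfill$\square$

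\section{Proof of Proposition \ref{prop:rate}}
\label{app:rate}
\begin{lemma}
\label{lem:delta}
Let $\theta_n\in\Gamma_1$, and suppose that $z_n=\sqrt n(\theta_n-\gid)\to z$ uniformly.
\begin{enumerate}
\item[(i)] $\sqrt n(g\circ\theta_n^{-1}-g)\to-\dot gz$ in $\LL^p$ if $\dot g\in\LL^p$ with $1\le p<\infty$, and uniformly if $g\in C^1$.
\item[(ii)] For $g$ as in Proposition \ref{prop:rate}(b), $\frac n{\log n}\|q_g\circ\theta_n-q_g\|^2\to\frac14\sum_j|\ddot g(t_j)|z(t_j)^2$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} (i) Let $d_n=\theta_n^{-1}-\gid$ and $\delta_n=\|d_n\|_\infty$. Then $\sqrt n\,d_n=-z_n\circ\theta_n^{-1}\to-z$ uniformly, so $\delta_n=O(n^{-1/2})$. Extend $\dot g$ to $\mathbb R$ by zero, or by its endpoint values in the $C^1$ case. For a.e.\ $t$,
\[
|g(t+d_n(t))-g(t)-\dot g(t)d_n(t)|\le\int_{-\delta_n}^{\delta_n}|\dot g(t+s)-\dot g(t)|\,ds .
\]
By Minkowski's inequality, the right side has $\LL^p$ norm at most $2\delta_n\sup_{|s|\le\delta_n}\|\dot g(\cdot+s)-\dot g\|_p$. This is $o(n^{-1/2})$ by continuity of translation, with $p=\infty$ in the $C^1$ case.

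(ii) Write $q=q_g$ and $\lambda_j=|\ddot g(t_j)|/4$. Since $\dot g$ is Lipschitz, $|q(s)-q(t)|^2\le C|s-t|$ for some $C$. Away from the $t_j$, the function $q$ is $C^1$ with $\dot q^2=\ddot g^2/(4|\dot g|)$. Hence $|t-t_j|\dot q(t)^2\to\lambda_j$ as $t\to t_j$.

Fix $\varepsilon\in(0,1/2)$. Choose $\eta>0$ such that the intervals $[t_j-2\eta,t_j+2\eta]$ are disjoint subsets of $(0,1)$ on which, for $t\neq t_j$,
\[
\big||t-t_j|\dot q(t)^2-\lambda_j\big|\le\varepsilon\lambda_j,\qquad|z(t)^2-z(t_j)^2|\le\varepsilon .
\]
Let $\ell_n=(1+\sup_m\|z_m\|_\infty)/(\varepsilon\sqrt n)$. We split the integral of $n(q\circ\theta_n-q)^2$ into three regions. The points within $\ell_n$ of some $t_j$ contribute $O(1)$, by the H\"older bound. The points farther than $\eta$ from every $t_j$ also contribute $O(1)$, because $\dot q$ is bounded at distance at least $\eta/2$ from the $t_j$.

If $\ell_n<|t-t_j|\le\eta$, then $|\theta_n(t)-t|\le\varepsilon|t-t_j|$. By the mean value theorem, the integrand equals $z_n(t)^2\dot q(s)^2$ for some $s$ with $|s-t|\le\varepsilon|t-t_j|$. For large $n$, it therefore lies between
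\[
\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\lambda_j(z(t_j)^2-2\varepsilon)}{|t-t_j|}
\qquad\text{and}\qquad
\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\lambda_j(z(t_j)^2+2\varepsilon)}{|t-t_j|}.
\]
The integral of $1/|t-t_j|$ over this region is $2\log(\eta/\ell_n)=\log n+O(1)$. We divide by $\log n$, and let $n\to\infty$ and then $\varepsilon\to0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of (a):} For $\check g_n$, take $v_n$ from Appendix \ref{app:cap}. For $\hat g_n$, take $v_n=\bar h_n$. Let $\theta_n=\psi_B^{-1}(v_n)$. In both cases, almost surely for large $n$,
\[
|v_n|\le|\bar h_n|,\qquad|v_n-\bar h_n|\le\bar h_n^2,\qquad\int\exp(4v_n^+)=O(1).
\]
For $\hat g_n$, the last bound follows from Eqn.~\eqref{eq:L4}. For $\check g_n$, the first two follow from Eqn.~\eqref{eq:cap}, and Eqn.~\eqref{eq:eps} with $\Phi(x)=x^2$ gives
\[
\int\exp(4v_n^+)\le1+4\exp(4M_n+4C)\|\bar h_n\|=1+O(n^{-1/16}\log^2n).
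\]

By the central limit theorem in Hilbert space, $\sqrt n(\bar c_n-1,\bar e_n,\bar h_n)\Rightarrow(\zeta_c,\zeta_e,\zeta_h)$. For real $x$, we have $|\exp(x)-1-x|\le\min(|x|,x^2)\exp(x^+)\le|x|^{3/2}\exp(x^+)$. H\"older's inequality then yields
\[
\|\exp(v_n)-1-\bar h_n\|_1\le\|\bar h_n\|^{3/2}\Big(\int\exp(4v_n^+)\Big)^{1/4}+\|\bar h_n\|^2=O_P(n^{-3/4}).
\]
Since $\int\bar h_n=0$, it follows that
\begin{equation}
\int\exp(v_n)=1+O_P(n^{-3/4}),\qquad\|\dot\theta_n-1-\bar h_n\|_1=O_P(n^{-3/4}).
\label{eq:lin}
\end{equation}
Therefore $\sqrt n(\bar c_n-1,\bar e_n,\theta_n-\gid)\Rightarrow(\zeta_c,\zeta_e,W)$ in $\mathbb R^2\times C[0,1]$. The estimation error is
\[
(\bar c_n-1)(g\circ\theta_n^{-1})+\bar e_n+(g\circ\theta_n^{-1}-g).
\]
Skorokhod's representation theorem and Lemma \ref{lem:delta}(i) complete the proof.

\medskip
\noindent\textbf{Proof of (b):} By Eqn.~\eqref{eq:iso},
\begin{equation}
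\big|d_{FR}(\check g_n,g)-\|q_g\circ\theta_n-q_g\|\big|\le|\sqrt{\bar c_n}-1|\,\|q_g\|+\|q_g\|_\infty\|\dot\theta_n^{1/2}-1\| .
\label{eq:split}
\end{equation}
By Eqn.~\eqref{eq:cap}, for large $n$,
\[
\|\exp(v_n/2)-1\|\le\exp((M_n+C)/2)\|\bar h_n\|=O_P\big(n^{-1/2}(\log n)^{1/4}\big).
\]
With Eqn.~\eqref{eq:lin}, this shows that the right side of Eqn.~\eqref{eq:split} is $o_P(\sqrt{\log n/n})$. The limit law now follows from Skorokhod's representation and Lemma \ref{lem:delta}(ii). If $\E\|h_1^+\|_\infty<\infty$, then $\sup_n\|\bar h_n^+\|_\infty<\infty$ almost surely. The cap is then eventually inactive, and $\hat g_n=\check g_n$ for all large $n$.

\medskip
\noindent\textbf{Proof of (c):} We use Le Cam's two-point method. Observe copies of $g\circ\tau^{-1}$, where $\tau=\psi_B^{-1}(X)$ and $X(t)=\xi\,(t-\frac12)$. In the first model $\xi\sim\mathcal N(0,1)$, and in the second $\xi\sim\mathcal N(n^{-1/2},1)$. By Eqn.~\eqref{eq:rec}, their signals are $g$ and $g_n^\dagger=g\circ\vartheta_n^{-1}$, where $\vartheta_n=\psi_B^{-1}(n^{-1/2}(\gid-\frac12))$. In both models, $h_1$ is a standard normal variable times a deterministic function bounded by $1$.

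We have $\sqrt n(\vartheta_n(t)-t)\to(t^2-t)/2$ uniformly, and this limit has no zero in $(0,1)$. Also, $\|\dot\vartheta_n^{1/2}-1\|=O(n^{-1/2})$. By Lemma \ref{lem:delta}(i), $\sqrt n\|g_n^\dagger-g\|_1$ has a positive limit. For $g$ as in (b), so does $\sqrt{n/\log n}\,d_{FR}(g_n^\dagger,g)$, by Lemma \ref{lem:delta}(ii) and the bound in Eqn.~\eqref{eq:split}.

The Kullback-Leibler divergence between the two laws of $n$ observations is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. An estimate cannot be closer to both signals than half the distance between them. Hence, under one of the models, its error is at least half that distance with probability at least $1/4$. \hfill$\square$

\end{document}
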